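# The number of minimal contexts of a CStree and the limits of its DAG representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte and Solus represent a CStree model by a collection of DAGs, one for each minimal context, and use these DAGs to read off independence relations and to test model equivalence. We determine the worst-case limits of this approach for $p$ variables with $d$ outcomes each, where $d\ge2$ is fixed and $p$ is large. The largest possible number of minimal contexts is $(1-e^{-\Theta(p)})(d+1)^{p-1}$. Thus almost every context that avoids the last variable can be minimal.

We then allow arbitrary contexts and any number of DAGs per context. Up to polynomial factors, the worst-case number of DAGs needed to recover all relations between two variables is $d^p$, $(d+1)^p$ or $(d+2)^p$, according to whether one may use all the context-specific axioms, only specialization and absorption, or only specialization. CStrees with stage-defining contexts of bounded size come arbitrarily close to the last two growth rates.

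Finally, the Verma–Pearl type criterion proposed for CStrees is not necessary for equivalence. It fails on four binary variables, and it can split one equivalence class into $(p-2)!/2$ or more parts, although no class has more than $p!$ members.

## 1. Introduction

This paper concerns the cost of describing a context-specific model by directed acyclic graphs (DAGs). Throughout, there are $p$ variables, each with $d\ge2$ outcomes, and constants may depend on $d$.

### 1.1. Minimal contexts

A context-specific conditional independence (CSI) relation is an independence that holds when certain variables take certain values [Boutilier et al., 1996]. Bayesian multinets express such relations by one DAG for each value of a distinguished variable [Geiger and Heckerman, 1996]. Duarte and Solus [2022] extend this idea to the staged tree models that they call CStrees. They attach one DAG to each *minimal context*, and prove that these DAGs define the same model as the tree.

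The usefulness of this representation depends on the number of minimal contexts. Examples with arbitrarily many are noted in [Alexandr et al., 2024], but we know of no earlier estimate of the maximum. One can translate the prime implicants of a Boolean function into minimal contexts. For binary variables, the functions of Dunham and Fridshal [1959] then give $\Omega(3^p/p)$ of them. This translation cannot give more than $O(3^p/\sqrt p)$, by the upper bound of Chandra and Markowsky [1978].

Theorem 3.1 passes this barrier and finds the exact asymptotics. The maximum is $(1-e^{-\Theta(p)})(d+1)^{p-1}$. The collection of DAGs can therefore be exponentially larger than the tree it replaces, which has $d^p$ leaves.

### 1.2. Other collections of DAGs

A different choice of contexts or DAGs might be more economical. Covering an independence model by several graphs is an old idea; see [Paz et al., 2000] and the references there. For labeled DAGs, which include CStrees, deciding whether a CSI relation holds is coNP-hard [Corander et al., 2019]. This suggests that large collections are needed, but does not determine their size.

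Theorem 4.1 gives the worst-case size up to polynomial factors, with no complexity assumption. The base of the exponential is $d$, $d+1$ or $d+2$, depending on the inference left to the reader. Theorem 4.2 shows that the last two bases are approached by CStrees with stage-defining contexts of bounded size. This is the type of sparsity used for structure learning by Rios et al. [2024].

### 1.3. Statistical equivalence

Theorem 3.5 and Corollary 3.6 of [Duarte and Solus, 2022] assert that two CStrees define the same model exactly when their minimal contexts agree and the corresponding DAGs have the same skeleta and v-structures. Example 5.1 shows that this condition is not necessary.

The mechanism of that example has precedents. Pensar et al. [2015] give an equivalence criterion for labeled DAGs with one DAG per full outcome, and they obtain Markov equivalence of the underlying DAGs only under an extra hypothesis. Leonelli and Varando [2023] observe that equivalent staged trees can orient an asymmetric dependence differently. Theorem 5.2 goes further: the skeleta of context graphs are not invariants either, and the failure is as large as possible up to a factor $2p^2$.

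All numbered references to [Duarte and Solus, 2022] are to the arXiv version dated January 13, 2022. We make no claim about later versions. The constructions appear in Sections 3–5, and the proofs are collected in Appendix A.

## 2. Preliminaries

Let $V$ be a set of $p$ variables with outcomes in $D=\{0,\dots,d-1\}$. A *context* is an element $y\in D^C$ for some $C\subseteq V$, and $\operatorname{dom}y:=C$. Two contexts are *compatible* if they agree on their common domain. We write $yw$ for the union of compatible contexts and $y\setminus j$ for $y$ with the variable $j$ unassigned. Braces around singletons are often omitted.

### 2.1. CStree models

A *CStree* $\mathcal T$ consists of an ordering of $V$ and, for each $k\in V$, a partition of $D^{\operatorname{pre}(k)}$ into *stages*. Here $\operatorname{pre}(k)$ is the set of predecessors of $k$. Each stage must be the set of all extensions of one context, its *stage-defining context*, with which we identify it.

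The model $\mathcal M(\mathcal T)$ consists of the distributions
$$f(x)=\prod_{k\in V}\theta_{k,s_k(x)}(x_k),$$
where $s_k(x)$ is the stage of $k$ compatible with $x$, and each $\theta_{k,s}$ is an arbitrary positive distribution on $D$. Two CStrees are *statistically equivalent* if their models coincide. A variable with only one stage is a *source*.

The relation $A\perp B\mid S,y$ says that $X_A$ and $X_B$ are independent given $X_S$ in the context $y$. The sets $A,B,S,\operatorname{dom}y$ are disjoint. The relation is *elementary* if $A$ and $B$ are singletons. It is *valid* if it holds for every $f\in\mathcal M(\mathcal T)$, and otherwise it *fails*.

The *CSI axioms* are symmetry, decomposition, weak union, contraction and intersection within a fixed context, together with two further rules.

- *Specialization:* from $A\perp B\mid S\cup T,y$ infer $A\perp B\mid S,yw$ for any $w\in D^T$.
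- *Absorption:* from $A\perp B\mid S,yw$ for all $w\in D^T$ infer $A\perp B\mid S\cup T,y$.

Each stage $s$ of $k$ has the *stage relation* $k\perp\operatorname{pre}(k)\setminus\operatorname{dom}s\mid s$. Let $\mathcal J(\mathcal T)$ be the closure of the stage relations under the CSI axioms. The axioms are sound for positive distributions, so every relation in $\mathcal J(\mathcal T)$ is valid.

### 2.2. Minimal contexts and context graphs

A context $y$ is *minimal* if some relation $A\perp B\mid S,y$ in $\mathcal J(\mathcal T)$, with $A,B\ne\emptyset$, is not a specialization of a relation in $\mathcal J(\mathcal T)$ with a smaller context. This is the form in which the notion is used in Lemma 3.2 and in the proof of Lemma 3.4 of [Duarte and Solus, 2022]. Let $\mathcal C_{\mathcal T}$ be the set of minimal contexts.

The *context graph* $\mathcal G_y(\mathcal T)$ is the minimal I-MAP in the context $y$ for the ordering of $\mathcal T$. Its nodes are $V\setminus\operatorname{dom}y$. For nodes $j$ preceding $k$, it has the edge $j\to k$ unless
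$$j\perp k\mid \operatorname{pre}(k)\setminus(\operatorname{dom}y\cup j),\,y$$
belongs to $\mathcal J(\mathcal T)$.

We call an elementary relation $a\perp b\mid S,y$ in $\mathcal J(\mathcal T)$ *prime* if $a\perp b\mid S\cup j,\,y\setminus j$ fails for every $j\in\operatorname{dom}y$. A prime relation is not a specialization of any other valid relation, so its context is minimal.

### 2.3. Two tests

The first lemma derives relations from the axioms, and the second refutes relations in the model. Since we argue in these two directions, our lower bounds remain true if $\mathcal J(\mathcal T)$ is replaced by the set of all valid relations.

**Lemma 2.1.** *Let $R\subseteq P$ be initial segments of the ordering of $\mathcal T$, where $R$ consists of sources. Let $v\in R$, and let $y$ be a context with $\operatorname{dom}y\subseteq R\setminus v$. Suppose that, among the stages of variables in $P$, none that is compatible with $y$ has $v$ in its domain. Then $v\perp u\mid S,y$ belongs to $\mathcal J(\mathcal T)$ whenever $\{u\}$ and $S$ are disjoint subsets of $P\setminus(\operatorname{dom}y\cup v)$.*

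**Lemma 2.2.** *The relation $a\perp b\mid S,y$ fails in each of the following cases.*

1. *Some $k\in\{a,b\}\cup S\cup\operatorname{dom}y$ has a stage $s$ compatible with $y$ such that $\{a,b\}\subseteq\operatorname{dom}s\cup k$.*
2. *For some $w\in D^S$, some $k\in S\cup\operatorname{dom}y$ has stages $s,s'$, both compatible with $yw$, such that $\operatorname{dom}s\cap\{a,b\}=\{a\}$ and $\operatorname{dom}s'\cap\{a,b\}=\{b\}$.*

## 3. The number of minimal contexts

**Theorem 3.1.** *For each $d\ge2$ there is $\gamma>0$ such that, for all sufficiently large $p$,*
$$(1-e^{-\gamma p})(d+1)^{p-1}\ \le\ \max_{\mathcal T}|\mathcal C_{\mathcal T}|\ \le\ (d+1)^{p-1}-d^{p-1}.$$
*The maximum is over CStrees on $p$ variables with $d$ outcomes each. The lower bound holds for a CStree whose first $p-1$ variables are sources.*

For a fixed pair of variables and a fixed set of marginalized variables, the contexts of prime relations form an antichain. To make almost all contexts minimal, we must therefore use different relations for different contexts. In the construction below, the set of marginalized variables acts as an address. It selects a list of thresholds that the given context meets with equality.

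### 3.1. Blocks, labels and addresses

Put
$$n=p-1,\qquad r=8d+6,\qquad L=\lceil\sqrt n\rceil,\qquad m=2L+1,$$
and take $n$ large enough that $m\ge4d$. The tree has $n$ sources followed by one variable $e$. Divide the sources as evenly as possible into $2r+4$ *blocks*
$$U_0,\quad U_1,\quad W_{h,i}\qquad(h\in\{0,1\},\ 0\le i\le r),$$
and set $W_h=\bigcup_iW_{h,i}$.

A *mode* is a triple $\tau=(g,h,\alpha)\in\{0,1\}^2\times D$. A *label* $\ell=(a_0,a_1,\kappa)$ consists of variables $a_0\in U_0$ and $a_1\in U_1$, together with a threshold $\kappa_\tau\in\{0,\dots,n\}$ for every mode. An *address* is a vector in $\mathbb Z_{\ge0}^r$ with coordinate sum $L$.

There are at most $(n+1)^{4d+2}$ labels. The number of addresses is
$$\binom{L+r-1}{r-1}\ge \frac{n^{4d+5/2}}{(r-1)!}.$$
For large $n$ we may therefore fix an injection $\ell\mapsto t(\ell)$ from labels to addresses.

For an outcome $x$ of the sources, let $\nu_i(x)$ count its nonzero coordinates in $W_{0,i}\cup W_{1,i}$. Identify the modes with the residues modulo $4d$, and let the *mode of $x$* be the residue of $\nu_0(x)$. For $1\le i\le r$, let $\sigma_i(x)\in\{-L,\dots,L\}$ be the residue of $\nu_i(x)$ modulo $m$.

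We say that $x$ is *null* if $\sigma(x)=0$. It *carries* the label $\ell$ if $|\sigma_i(x)|=t(\ell)_i$ for all $i$. An outcome carries at most one label, and a null outcome carries none. If $x$ has mode $\tau=(g,h,\alpha)$ and carries $(a_0,a_1,\kappa)$, then $x$ *passes* if
$$\#\{j\in(W_h\cup U_g)\setminus a_g: x_j=\alpha\}\ \ge\ \kappa_\tau. \tag{1}$$

### 3.2. The staging

For $x$ of mode $(g,h,\alpha)$, define
$$F(x)=\begin{cases}
U_g&\text{if $x$ is null},\\
U_{1-g}\cup a_g&\text{if $x$ carries $(a_0,a_1,\kappa)$ and passes},\\
U_{1-g}&\text{if $x$ carries a label and does not pass},\\
U_0\cup U_1&\text{otherwise.}
\end{cases}\tag{2}$$
The stage of $e$ containing $x$ is defined by the restriction of $x$ to the sources outside $F(x)$.

Changing coordinates in $F(x)$ changes neither the mode nor $\sigma(x)$. When $x$ carries a label, it does not change the count in (1) either. Hence $F$ is constant on each proposed stage, so these stages partition the outcomes and define a CStree.

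**Proposition 3.2.** *In this CStree, every context on the sources that leaves at least $2m$ variables unassigned in each block is the context of a prime relation.*

## 4. Collections of context DAGs

We now drop the requirements that contexts be minimal, that each context carry only one DAG, and that the DAGs respect the ordering of the tree.

**Definition 4.1.** A *context DAG* for $\mathcal T$ is a pair $(y,G)$ with the following property: $G$ is a DAG on $V\setminus\operatorname{dom}y$, and $A\perp B\mid S,y$ is valid whenever $S$ d-separates $A$ and $B$ in $G$. The pair *displays* these relations.

Let $N_i(\mathcal T)$ be the least number of context DAGs from whose displayed relations every elementary relation of $\mathcal J(\mathcal T)$ can be derived using

- all the CSI axioms, for $i=0$;
- specialization and absorption, for $i=1$;
- specialization alone, for $i=2$.

Thus $N_2$ counts the DAGs needed if each relation must be visible in a single DAG, while $N_1$ also permits reasoning by cases.

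**Theorem 4.1.** *For each $d\ge2$ there is $\gamma>0$ such that, for all sufficiently large $p$ and each $i\in\{0,1,2\}$,*
$$\gamma\,p^{-d/2}(d+i)^p\ \le\ \max_{\mathcal T}N_i(\mathcal T)\ \le\ p^2(d+i)^p.$$

The upper bound for $N_2$ comes from drawing a separate DAG for every elementary relation. In the worst case, d-separation saves only a polynomial factor over listing these relations.

**Theorem 4.2.** *For each $d\ge2$ and $\varepsilon\in(0,1)$ there is $\beta$ such that the following holds for all sufficiently large $p$. There are CStrees $\mathcal T_1,\mathcal T_2$ on $p$ variables, with at most $\beta$ variables in each stage-defining context, such that*
$$|\mathcal C_{\mathcal T_1}|\ge(d+1-\varepsilon)^p,\qquad N_1(\mathcal T_1)\ge(d+1-\varepsilon)^p,\qquad N_2(\mathcal T_2)\ge(d+2-\varepsilon)^p.$$
*Both trees have at most $d^\beta p$ stages and satisfy $N_0\le d^\beta p$.*

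**Remark 4.1.** The last assertion of [Duarte and Solus, 2022, Lemma 3.2] is that each minimal context is a subcontext of a stage-defining context. This would give $|\mathcal C_{\mathcal T_1}|\le(2d)^\beta p$, so Theorem 4.2 refutes it. Theorems 3.1 and 4.1 also show that no choice of one DAG per minimal context can always display all of $\mathcal J(\mathcal T)$ up to specialization.

### 4.1. The construction

Fix positive integers $n,\kappa,q$ with $d\kappa\le n$. Call a word in $D^n$ *rich* if each symbol occurs in it at least $\kappa$ times. For $d=2$, this is a symmetric function of the kind used by Dunham and Fridshal [1959].

The sources are $a,b,z$, the variables of $q$ disjoint blocks $K_1,\dots,K_q$ of size $n$, and any number of idle variables. They are followed by $e_1,\dots,e_q$. The stage of $e_j$ containing $x$ has domain
$$K_j\cup z\cup\begin{cases}
\{a\}&\text{if $x_{K_j}$ is rich and $x_z=0$},\\
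\{b\}&\text{if $x_{K_j}$ is rich and $x_z\ne0$},\\
\{a,b\}&\text{if $x_{K_j}$ is not rich.}
\end{cases}$$
The case is determined by $x_{K_j}$ and $x_z$, so this defines a CStree. For $i\in\{1,2\}$ put
$$B_i(n,\kappa)=\frac{n!}{(\kappa!)^d\,(n-d\kappa)!}\;i^{\,n-d\kappa}.$$

**Proposition 4.3.** *This CStree satisfies $|\mathcal C_{\mathcal T}|\ge B_1(n,\kappa)^q$, and $N_i(\mathcal T)\ge B_i(n,\kappa)^q$ for $i=1,2$.*

The extra factor for $i=2$ arises because, in a suitable context, $a$ and $b$ are independent whichever unassigned block variables we condition on. A single DAG can display only one of these choices, by the next lemma. It is a form of the collider rule of Spirtes et al. [1995], and we include a proof.

**Lemma 4.4.** *Let $a,b,v$ be distinct nodes of a DAG, and let $E$ be a set of other nodes. Suppose that $v$ is d-connected to each of $a$ and $b$ given every set that contains $E$ and avoids $a,b,v$. Then $v$ belongs to all or to none of the sets that contain $E$ and d-separate $a$ from $b$.*

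## 5. Statistical equivalence of CStrees

**Example 5.1.** Let $\mathcal T$ have ordering $z,a,b,c$ and let $\mathcal T'$ have ordering $z,c,a,b$. The domains of the stages are as follows.

| Variable | $\mathcal T$, $x_z=0$ | $\mathcal T$, $x_z\ne0$ | $\mathcal T'$, $x_z=0$ | $\mathcal T'$, $x_z\neq0$ |
|---|---|---|---|---|
| $a$ | $z$ | $z$ | $z,c$ | $z$ |
| $b$ | $z$ | $z$ | $z$ | $z,c$ |
| $c$ | $z,a$ | $z,b$ | $z$ | $z$ |

Both models consist of the positive distributions in which $X_b$ is independent of $(X_a,X_c)$ given $X_z=0$, and $X_a$ is independent of $(X_b,X_c)$ given each other value of $X_z$. So the trees are statistically equivalent.

Weak union and absorption, applied to the stage relations of $b$, put $a\perp b\mid z$ in $\mathcal J(\mathcal T)$ and $a\perp b\mid\{z,c\}$ in $\mathcal J(\mathcal T')$. Hence the empty context is minimal for both trees, and $a,b$ are nonadjacent in both of its context graphs. All other pairs are adjacent by Lemma 2.2(1). Therefore $\mathcal G_\emptyset(\mathcal T)$ has the v-structure $a\to c\leftarrow b$, whereas $\mathcal G_\emptyset(\mathcal T')$ has $a\leftarrow c\to b$.

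This contradicts the necessity direction of Theorem 3.5 and Corollary 3.6 in [Duarte and Solus, 2022]. Taking only the empty intervention target, it contradicts their Theorem 4.6 as well. Their proof of Theorem 3.5 assumes that a d-connecting path in a context graph can be realized by a distribution in the model. Here the two edges of $a\leftarrow c\to b$ act at different values of $X_z$, so that is impossible.

The next result determines, up to a factor $2p^2$, how many parts the criterion can split a class into.

**Theorem 5.2.** *Every statistical equivalence class of CStrees on $p$ variables has at most $p!$ members. For each $d\ge2$ and all sufficiently large $p$, some class contains $(p-2)!/2$ CStrees, any two of which have a common minimal context in which their context graphs have different skeleta.*

## 6. Discussion

Our results do not contradict the theorem of Duarte and Solus that the minimal context graphs define the model, or the resulting sufficient condition for equivalence. They show that defining the model can be much cheaper than displaying its relations. The trees of Theorem 4.2 are defined by linearly many DAGs, yet need exponentially many to display their relations. Example 5.1 also calls for care in causal interpretation, since both arrows of a v-structure in a context graph can be reversed without changing the model.

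Three questions remain. The construction of Section 3 needs large $p$, and we have not determined the maximum for small $p$. The polynomial factors in Theorem 4.1 do not match. Finally, our lower bounds also apply when relations between sets of variables must be displayed, but our upper bounds for $N_1$ and $N_2$ cover only elementary relations.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

The stage relation of $v$ is $v\perp\operatorname{pre}(v)$. For each later $k\in R$, weak union gives $k\perp v\mid\operatorname{pre}(k)\setminus v$. Repeated contraction yields $v\perp R\setminus v$. Writing $C=\operatorname{dom}y$, weak union and specialization give $v\perp R\setminus(C\cup v)\mid y$.

We add the variables $k\in P\setminus R$ in order. Put $Z=\operatorname{pre}(k)\setminus(C\cup v)$, and suppose $v\perp Z\mid y$ has been derived. For $w\in D^Z$, choose a stage of $k$ compatible with $yw$. Its domain omits $v$, so weak union and specialization turn its stage relation into $k\perp v\mid yw$. Absorption gives $k\perp v\mid Z,y$, and contraction gives $v\perp Z\cup k\mid y$.

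We arrive at $v\perp P\setminus(C\cup v)\mid y$. Decomposition and weak union finish the proof. ∎

### A.2. Proof of Lemma 2.2

Let $\varphi(0)=1-1/d$ and $\varphi(\alpha)=-1/d$ for $\alpha\ne0$. Give the stage or stages named in the statement the positive distribution $(1+\varphi)/d$, and give every other stage the uniform distribution. In the two cases we obtain
$$f(x)=d^{-p}\bigl(1+\varphi(x_k)1_s(x)\bigr)\qquad\text{and}\qquad f(x)=d^{-p}\bigl(1+\varphi(x_k)(1_s(x)+1_{s'}(x))\bigr),$$
where $1_s(x)$ indicates that $x$ extends $s$.

In case (1), choose $w\in D^S$ compatible with $s$. In both cases, fix $yw$ and sum over the remaining variables other than $a$ and $b$. The variable $k$ is not summed over.

In case (1), the resulting table is proportional to $1+\xi(x_a)\eta(x_b)$. Each of $\xi,\eta$ is a nonzero multiple of $\varphi$ or of the indicator of one outcome, so neither is constant. The $2\times2$ minors are
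$$(\xi(x_a)-\xi(x_a'))(\eta(x_b)-\eta(x_b')),$$
and one of them is nonzero.

In case (2), the table is proportional to $1+\xi(x_a)+\eta(x_b)$, where $\xi,\eta$ are nonzero multiples of indicators of single outcomes. Its minors are the negatives of the products above, so again one is nonzero.

In both cases $X_a$ and $X_b$ are dependent given $yw$. ∎

### A.3. Proof of Proposition 3.2

Let $y$ be such a context. Choose unassigned variables $a_0\in U_0$ and $a_1\in U_1$. For each mode $\tau=(g,h,\alpha)$, let $\kappa_\tau$ be the number of variables in $W_h\cup U_g$ to which $y$ assigns $\alpha$. Put $\ell=(a_0,a_1,\kappa)$ and $t=t(\ell)$.

Form a set $M$ by choosing $t_i$ unassigned variables from $W_{0,i}$ for each $1\le i\le r$. Let $S$ be the set of unassigned sources outside $M\cup\{a_0,a_1\}$. We show that
$$a_0\perp a_1\mid S\cup e,\ y \tag{3}$$
is prime.

*The relation (3) belongs to $\mathcal J(\mathcal T)$.* Fix $w\in D^S$, and let $\Phi$ be the set of outcomes of the sources that extend $yw$. Members of $\Phi$ differ only on $M\cup\{a_0,a_1\}$, so they share one mode $(g,h,\alpha)$. We claim that one of $a_0,a_1$ belongs to $F(x)$ for all $x\in\Phi$.

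If $\Phi$ has no null outcome, then (2) gives $a_{1-g}\in F(x)$ for all $x\in\Phi$.

Suppose instead that $x^0\in\Phi$ is null. For $x\in\Phi$ and $1\le i\le r$, we have $|\nu_i(x)-\nu_i(x^0)|\le t_i\le L$. Hence $|\sigma_i(x)|\le t_i$. If $x$ carries a label $\ell'$, then $t(\ell')\le t$ coordinatewise. Both vectors have sum $L$, so $\ell'=\ell$. Such an $x$ passes, because $y$ alone supplies the count required in (1). The third case of (2) thus never occurs on $\Phi$, and $a_g\in F(x)$ for all $x\in\Phi$. This proves the claim.

Every stage of $e$ compatible with $yw$ contains a member of $\Phi$. Lemma 2.1 therefore gives $a_0\perp a_1\mid e,yw$. Absorption over $w$ gives (3).

*No variable of $y$ can be absorbed.* Let $j\in\operatorname{dom}y$ and $\alpha=y_j$. Choose $g,h$ with $j\in W_h\cup U_g$, and choose a symbol $\alpha'\ne\alpha$. We construct an outcome $x$ of the sources that extends $y\setminus j$.

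Assign $\alpha'$ to $j$ and to every unassigned variable in $W_h\cup U_0\cup U_1\cup M$. In each block $W_{1-h,i}$, at least $2m-L\ge m\ge4d$ variables remain unassigned. By choosing how many of them are nonzero, we can make the mode of $x$ equal to $\tau=(g,h,\alpha)$ and arrange that
$$\sigma(x)=\begin{cases}t&\text{if }\alpha'\ne0,\\-t&\text{if }\alpha'=0.\end{cases}$$
Then $x$ carries $\ell$, and the count in (1) is $\kappa_\tau-1$. Hence $F(x)=U_{1-g}$.

Obtain $x'$ from $x$ by changing every coordinate in $M$ to $0$ if $\alpha'\ne0$, and to $1$ if $\alpha'=0$. Then $x'$ is null and has the same mode as $x$, so $F(x')=U_g$.

The domain of the stage of $x$ thus contains $a_g$ but not $a_{1-g}$, and the reverse holds for $x'$. Both outcomes extend $y\setminus j$, and they agree on $S\cup j$. By Lemma 2.2(2) with $k=e$, the relation $a_0\perp a_1\mid S\cup\{e,j\},\,y\setminus j$ fails. ∎

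### A.4. Proof of Theorem 3.1

For the upper bound, let $k$ be the last variable of any CStree. It occurs in no stage-defining context, and the CSI axioms are invariant under permuting its outcomes. So if a relation in $\mathcal J(\mathcal T)$ assigns a value to $k$, the same relation with any other value is also in $\mathcal J(\mathcal T)$. Absorption then shows that no minimal context assigns $k$.

There are $(d+1)^{p-1}$ contexts on $V\setminus k$. Of these, $d^{p-1}$ leave only $k$ unassigned and so support no relation with $A,B\neq\emptyset$. This gives the upper bound.

For the lower bound, use the tree of Section 3 and choose a context on its sources uniformly at random. Each source is unassigned independently with probability $1/(d+1)$. A block has size $n'\ge\lfloor n/(2r+4)\rfloor$, and $2m\le n'/(2(d+1))$ for large $n$. By Hoeffding's inequality, the block has fewer than $2m$ unassigned variables with probability at most $\exp(-n'/(2(d+1)^2))$. A union bound over the $2r+4$ blocks and Proposition 3.2 complete the proof. ∎

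### A.5. Proof of Lemma 4.4

We use the standard walk formulation of d-separation. A walk, possibly with repeated nodes, is *open* given $Z$ if all its colliders are in $Z$ and all its other interior nodes are outside $Z$. Two nodes outside $Z$ are d-connected exactly when an open walk joins them.

Suppose that $Z\supseteq E$ d-separates $a$ and $b$, and that $v\notin Z$. Take walks $\omega_a$ from $a$ to $v$ and $\omega_b$ from $v$ to $b$, both open given $Z$. We first show that $v$ has no descendant in $Z\cup\{a,b\}$. Otherwise, let $\delta$ be a directed path from $v$ that meets this set only at its end.

- If $\delta$ ends at $b$, follow $\omega_a$ and then $\delta$.
- If $\delta$ ends at $a$, follow $\delta$ backwards and then $\omega_b$.
- If $\delta$ ends in $Z$, follow $\omega_a$, then $\delta$ forwards and backwards, and then $\omega_b$.

Each is an open walk from $a$ to $b$, a contradiction. So the set $\Delta$ consisting of $v$ and its descendants avoids $E\cup\{a,b\}$.

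Now let $Z'$ contain $E\cup v$ and avoid $a,b$. Since $E\subseteq Z'\setminus\Delta$, there is a walk from $a$ to $v$ that is open given $Z'\setminus\Delta$. It first enters $\Delta$ along an edge pointing into $\Delta$. It has no collider in $\Delta$, so from then on it follows edges forwards. By acyclicity it enters at $v$ and ends there. The same holds for a walk from $b$ to $v$.

Joining these two walks at the collider $v$ gives a walk that is open given $Z'$. Hence $Z'$ does not d-separate $a$ and $b$. ∎

### A.6. Proof of Proposition 4.3

Put $K=\bigcup_jK_j$ and $E=\{z,e_1,\dots,e_q\}$. Let $\mathcal Y$ be the set of contexts on $K$ that assign each symbol exactly $\kappa$ times in each block. Then $|\mathcal Y|=B_1(n,\kappa)^q$. For $y\in\mathcal Y$ and $S\subseteq K\setminus\operatorname{dom}y$, consider
$$\rho(y,S):\qquad a\perp b\mid E\cup S,\ y.$$
There are $B_2(n,\kappa)^q$ such relations.

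Every extension of $y$ is rich in every block. When $x_z=0$, no compatible stage involves $b$, and when $x_z$ has any other value, none involves $a$. Lemma 2.1 and absorption of $z$ show that $\rho(y,S)\in\mathcal J(\mathcal T)$.

We also use the following fact.

(∗) *If $a\perp b\mid Z,u$ is valid and $E\subseteq Z\cup\operatorname{dom}u$, then $u$ assigns each symbol at least $\kappa$ times in each block.*

Indeed, suppose that $u$ assigns some symbol fewer than $\kappa$ times in $K_j$. Filling the rest of $K_j$ with another symbol gives a word that is not rich. Some stage of $e_j$ compatible with $u$ then involves both $a$ and $b$, and Lemma 2.2(1) applies.

By (∗), each $\rho(y,S)$ is prime. Thus $\mathcal Y\subseteq\mathcal C_{\mathcal T}$.

*The bound on $N_1$.* Call a specialization *full* if its conditioning set is empty. For both specialization and absorption, each full specialization of the conclusion is a full specialization of a premise. So a relation with empty conditioning set that is derived by these rules must be a specialization of a displayed relation.

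Apply this to $a\perp b\mid y0_E$, where $y\in\mathcal Y$ and $0_E$ assigns zero to all of $E$. The displayed relation has a context $u$ that is a restriction of $y0_E$. By (∗), the restriction of $u$ to $K$ equals $y$. Distinct $y\in\mathcal Y$ therefore require distinct context DAGs.

*The bound on $N_2$.* Since $\rho(y,S)$ is prime, it must itself be displayed by some context DAG $(y,G)$. Let $v\in K_j\setminus\operatorname{dom}y$. Among the stages of $e_j$ compatible with $y$, one involves $v$ and $a$, and another involves $v$ and $b$. By Lemma 2.2(1), both $v\perp a\mid Z,y$ and $v\perp b\mid Z,y$ fail for every set $Z$ of nodes of $G$ that contains $E$ and avoids $a,b,v$.

Neither is then a d-separation of $G$, so Lemma 4.4 applies to every $v\in K\setminus\operatorname{dom}y$. It follows that $(y,G)$ displays $\rho(y,S)$ for at most one $S$. Each of the $B_2(n,\kappa)^q$ relations needs its own context DAG. ∎

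### A.7. Proof of Theorem 4.1

*Upper bounds.* Given a valid relation $a\perp b\mid S,y$, order the unassigned variables as $S,a,b$, followed by the rest. Take the complete DAG in this order and delete $a\to b$. Its only nontrivial d-separation is that of $a$ and $b$ by $S$, so it is a context DAG displaying the relation. Counting elementary relations gives $N_2\le\binom p2(d+2)^{p-2}$. With absorption, those with $S=\emptyset$ suffice, so $N_1\le\binom p2(d+1)^{p-2}$.

For a stage $s$ of $k$, take the complete DAG on $V\setminus\operatorname{dom}s$ in the ordering of $\mathcal T$, and delete the edges into $k$. For every $f\in\mathcal M(\mathcal T)$, the distribution $f(\cdot\mid s)$ factorizes according to this DAG. It is therefore a context DAG, and it displays the stage relation. Hence $N_0$ is at most the number of stages, which is less than $d^p$.

*Lower bounds for $i=1,2$.* Take $\kappa=\lfloor n/(d+i)\rfloor$. Then $B_i(n,\kappa)/(d+i)^n$ is a multinomial probability with $d$ cells of probability $1/(d+i)$ and one cell of probability $i/(d+i)$. It is evaluated within bounded distance of the mean, so Stirling's formula gives
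$$B_i(n,\kappa)=\Theta\bigl(n^{-d/2}(d+i)^n\bigr). \tag{4}$$
Apply Proposition 4.3 with $q=1$ and $n=p-4$.

*Lower bound for $i=0$.* Order the variables as $K,a,b$, with $|K|=p-2$. Let $H\subseteq D^K$ consist of the $d^{p-3}$ words whose coordinate sum is divisible by $d$. Make each $w\in H$ a stage-defining context of $b$, and make all other stages of all variables singletons.

Any context on $K$ that is not a member of $H$ extends to a word outside $H$. By Lemma 2.2(1) and decomposition, the only valid relations with nonempty sides are therefore $a\perp b\mid w$ for $w\in H$, up to symmetry. A context DAG displays at most one of them.

None of these relations follows from the others. Indeed, splitting the stage $w$ into singletons gives a CStree in which that relation fails and the others remain valid. Thus $N_0\ge d^{p-3}$. ∎

### A.8. Proof of Theorem 4.2

By (4), we can fix $n\ge d+2$ such that
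$$B_i\bigl(n,\lfloor n/(d+i)\rfloor\bigr)^{1/(n+1)}>d+i-\varepsilon\qquad\text{for }i=1,2.$$
Let $\mathcal T_i$ be the tree of Section 4.1 with $\kappa=\lfloor n/(d+i)\rfloor$ and $q=\lfloor(p-3)/(n+1)\rfloor$, padded with idle sources to have $p$ variables. Since $q(n+1)\ge p-n-3$, Proposition 4.3 gives the three lower bounds for large $p$.

Each stage-defining context has at most $\beta=n+3$ variables. Every stage thus contains at least a fraction $d^{-\beta}$ of its level, and there are at most $d^\beta p$ stages in all. By A.7, this also bounds $N_0$. ∎

### A.9. Proof of Theorem 5.2

Given the ordering, the model determines the stages. Indeed, two outcomes of $\operatorname{pre}(k)$ share a stage exactly when they give the same conditional distribution of $X_k$ for every $f$ in the model. So a class has at most $p!$ members.

*Construction.* Take a set $K$ of $n=p-2$ sources, followed by $e$ and $e'$. For each ordered triple $t=(a,b,c)$ of distinct sources, choose $x^t\in D^K$ so that the chosen words have pairwise Hamming distance at least $8$. A greedy choice succeeds for large $n$, since there are fewer than $n^3$ triples and a ball of radius $7$ has $O(n^7)$ points.

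Let $y_t$ be the restriction of $x^t$ to $K\setminus\{a,b,c\}$, and let $Q_t\subseteq D^K$ be its set of extensions. Points in different sets $Q_t$ are at distance at least $2$.

For $x\in Q_t$, the stage of $e$ containing $x$ has domain $K\setminus b$ if $x_c=0$, and domain $K\setminus a$ otherwise. Let $u_t$ extend $y_t$ by $x_e=0$, and make each $u_t$ a stage of $e'$. All remaining stages of $e$ and $e'$ are singletons.

Each ordering $\pi$ of $K$ now gives a CStree $\mathcal T_\pi$. The parametrization does not depend on $\pi$, so these trees are statistically equivalent.

*Each $u_t$ is minimal.* The relation $e'\perp a\mid u_t$ follows from a stage relation by decomposition. Change any one value in $u_t$, and extend the result to an outcome of $K\cup e$. Either $x_e\ne0$, or $x_K$ is at distance $1$ from $Q_t$. In both cases the outcome extends no $u_{t'}$, so it is a singleton stage of $e'$. By Lemma 2.2(1), the relation is prime.

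*The skeleta record the ordering.* Let $t=(a,b,c)$. For each value of $x_c$, apply Lemma 2.1 with $P=K\cup e$ to the context $y_t$ extended by that value. Specializing $e$ to $0$ and absorbing $c$ shows that
$$a\perp b\mid c,u_t$$
belongs to $\mathcal J(\mathcal T_\pi)$. On the other hand, $a\perp b\mid u_t$ fails, by Lemma 2.2(2) with $k=e$. Consequently, $a$ and $b$ are adjacent in $\mathcal G_{u_t}(\mathcal T_\pi)$ exactly when $c$ is the last of $a,b,c$ in $\pi$.

The skeleta of these graphs thus determine the last element of every triple. That determines the last element of $\pi$ and, by deleting it and repeating, every position except the first two. Choosing one ordering from each pair that differ by a swap of the first two positions gives the required $n!/2$ trees. ∎
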